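\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\hA}{\hat{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Phase Transition for Markov Chain Gradient Descent]
{A Phase Transition for Markov Chain Gradient Descent in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markov chain, Online regularized learning, Learning rates, Lower bounds, Delayed gradients}
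\subjclass[2020]{60J20, 62G08, 62L20, 68Q32}

\begin{document}

\begin{abstract}
We determine the learning rate of the online regularized algorithm along a Markov chain, optimized over non-increasing step sizes, regularization parameters and averaging weights. For Sobolev-type kernels with capacity exponent $s$ and a source condition of order $\beta\le1$, the worst-case mean squared error after $n$ samples is of exact order $(n/\tm)^{-2\beta/\max\{2\beta+s,\,\beta+1\}}$. The exponent for independent samples therefore survives if and only if $\beta+s\ge1$. Below this threshold a power of $n$ is lost, even if the chain mixes perfectly in two steps. We also show that evaluating each gradient at a delayed iterate removes the loss whenever $2\beta+s>1$.
\end{abstract}
\maketitle

\section{Motivation}
Roy and Saminger-Platz \cite{RS} study gradient descent along a Markov chain in a Hilbert space and apply it to online regularized learning in a reproducing kernel Hilbert space (RKHS). They observe that for a rapidly mixing chain their bounds are close to the i.i.d.\ bounds of Smale and Yao \cite{SY}. This compares two upper bounds, and it leaves open whether the algorithm itself learns equally fast in the two situations. We ask three questions: (i) How much do Markovian Hessians perturb gradient descent in a Hilbert space when the condition number is large? (ii) With the best tuning, does a rapidly mixing chain give the same learning rate in an RKHS as independent sampling? (iii) If it does not, can a small change of the algorithm recover that rate? We answer them in turn.

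\section{Introduction}
Most results on gradient methods with Markov samples say that dependence replaces the sample size $n$ by $n/\tm$. Duchi et al.\ \cite{Du} prove this for mirror descent. Even \cite{Ev} proves it for strongly convex losses with noise bounded only at the optimum, and Sarkar et al.\ \cite{SCA} obtain the optimal dependence on $\tm$ under a Polyak--\L ojasiewicz condition. Dependence also has a second effect. In the work closest to ours, Bresler et al.\ \cite{Br} exhibit a finite chain on which least squares gradient descent with constant step size $\gamma$ has an asymptotic bias of order $\gamma$, and they show that discarding samples avoids it. Huo et al.\ \cite{HCX} expand this bias in powers of $\gamma$. For a fixed finite-dimensional problem the bias can be tuned away: Mou et al.\ \cite{Mou} and Durmus et al.\ \cite{DMNS} show that averaging with a suitably small step size gives the optimal leading term.

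In an RKHS with independent samples, the minimax rate is $n^{-2\beta/(2\beta+s)}$, where $\beta$ is the order of the source condition and the eigenvalues of the kernel decay like $k^{-1/s}$ (see \cite{CDV,FS}). Dieuleveut and Bach \cite{DB} show that one pass of averaged gradient descent attains it when $2\beta+s>1$ and $\beta\le1$, using large step sizes. For dependent samples, the bounds of Smale and Zhou \cite{SZ} and of Roy and Saminger-Platz \cite{RS,RS2} do not involve $s$, while the recent application of Kachaiev et al.\ \cite{Ka} concerns batch kernel ridge regression.

We show that in an RKHS the bias cannot always be tuned away. Consider the algorithm
\begin{equation}\label{alg}
f_{t+1}=f_t-\gamma_t\big((f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\big),\qquad f_1=0,
\end{equation}
where $(x_t,y_t)$ is a Markov chain with $\tm\le\tau$ and $\tau\ge2$. Let $\hat f$ be a convex combination of $f_1,\dots,f_{n+1}$. For periodic Sobolev kernels and non-increasing step sizes we prove that
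\[
\inf_{\text{tunings}}\ \sup_{\text{chains}}\ \E\|\hat f-f_\rho\|_\rho^2\asymp
\begin{cases}
(n/\tau)^{-2\beta/(2\beta+s)},&\beta+s\ge1,\\
(n/\tau)^{-2\beta/(\beta+1)},&\beta+s<1.
\end{cases}
\]
The same threshold holds in the RKHS norm. For example, with the cubic spline kernel and $f_\rho\in\HK$, the rate drops from $n^{-4/5}$ for independent samples to $n^{-2/3}$ for $\tm=2$. To our knowledge, neither this exponent nor the threshold has appeared before.

The upper bound compares the algorithm with a recursion in which each Hessian is replaced by its mean. This comparison comes from \cite{AMP} (see also \cite{DB,DMNS}), and we combine it with the Poisson equation method of \cite{BMP}. Our contribution here is a remainder estimate that is free of the dimension and of the condition number. For question (iii) we use delayed gradients. Delays have been analyzed as an obstacle, by Arjevani et al.\ \cite{ASS} for quadratics and by Adibi et al.\ \cite{Ad} for Markov samples, and a lagged iterate is a familiar device in proofs \cite{Du}. Here a deliberate delay improves the exponent.

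Section~\ref{sec:pre} fixes notation and constructs the chain behind the lower bound. Section~\ref{sec:hil} proves the remainder estimate, and Section~\ref{sec:app} contains the learning rates. Auxiliary inequalities are proved in Appendix~\ref{app}.

\section{Preliminaries on Markov chains}\label{sec:pre}
Let $(z_t)_{t\ge1}$ be a Markov chain on $Z$ with transition kernel $P$, stationary distribution $\rho$ and an arbitrary initial distribution. Let $\F_t=\sigma(z_1,\dots,z_t)$, with $\F_0$ trivial. We write $\rho(g)=\int g\,d\rho$ and $P^kg(z)=\int g(z')P^k(z,dz')$. Hilbert spaces are real and separable, and operators are integrated in the strong sense. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\begin{definition}
For $k\ge0$ let $d(k)=\sup_z\|P^k(z,\cdot)-\rho\|_{\mathrm{TV}}$. The mixing time is $\tm=\min\{k\ge1:d(k)\le1/4\}$.
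\end{definition}

Throughout, $\tau\ge\tm$ is an integer. The standard bound $d(k)\le2^{-\lfloor k/\tau\rfloor}$ (see \cite[Section 4.5]{LP}) gives
\begin{equation}\label{sums}
\sum_{k\ge0}d(k)\le2\tau,\qquad\sum_{k\ge0}\sqrt{2d(k)}\le5\tau.
\end{equation}

\subsection{Example}\label{ex}
Let $(X,\mu)$ be a probability space, and let $f,\psi:X\to\mathbb R$ satisfy $|f|\le1/2$, $|\psi|\le1$ and $\int\psi\,d\mu=0$. Take i.i.d.\ pairs $(\varepsilon_{j-1},X_j)_{j\ge1}$, where $\varepsilon_{j-1}$ is a uniform sign and, given this sign, $X_j$ has density $1+\varepsilon_{j-1}\psi$ with respect to $\mu$. Put
\[
Y_j=f(X_j)+\varepsilon_j/2.
\]
The inputs are i.i.d.\ with law $\mu$. The noises are i.i.d., and each is independent of the present and past inputs. The only dependence is between one noise and the next input:
\begin{equation}\label{feedback}
\E[\varepsilon_{j-1}\mid X_j]=\psi(X_j).
\end{equation}
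Since $(X_j,Y_j)$ determines $\varepsilon_j$, these samples form a stationary Markov chain on $\{(x,f(x)\pm\frac12):x\in X\}$ with regression function $f$. Its kernel $P_0$ satisfies $P_0^2(z,\cdot)=\rho$ for every $z$.

Given $\tau\ge2$, put $p=\min\{1,4/\tau\}$ and $P=(1-p)I+pP_0$. Thus $z_1=(X_1,Y_1)$, and at each later time the chain independently \emph{jumps} to the next sample with probability $p$ and otherwise repeats the current one. We denote this chain by $\mathcal M(f,\psi,\tau)$. It has $\tm\le\tau$. Indeed, $d(\tau)$ is at most the probability of fewer than two jumps in $\tau$ steps, which is $0$ for $\tau\le4$ and at most $5e^{-16/5}<1/4$ for $\tau\ge5$.

\section{Markov chain gradient descent in Hilbert spaces}\label{sec:hil}
Let $W$ be a Hilbert space. Let $V_z$ be quadratic losses with gradients $\nabla V_z(w)=A(z)w+B(z)$, measurable in $z$, where $A(z)$ is self-adjoint. Write $\hA=\rho(A)$, let $w^\star$ be the minimizer of the mean loss, and put $\xi(z)=\nabla V_z(w^\star)$, so that $\rho(\xi)=0$. We use the two assumptions of \cite{RS}.

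\begin{assumption}\label{A1}
$\|\xi(z)\|\le\sigma$ for all $z$. We write $\bar\sigma^2=\rho(\|\xi\|^2)$.
\end{assumption}
\begin{assumption}\label{A2}
$\kappa I\le A(z)\le\eta I$ for all $z$, where $\kappa>0$. We write $\alpha=\kappa/\eta$.
\end{assumption}

Starting from a deterministic point $w_1=v_1$, we compare the sequences
\[
w_{t+1}=w_t-\gamma\nabla V_{z_t}(w_t),\qquad
v_{t+1}=v_t-\gamma\big(\hA(v_t-w^\star)+\xi(z_t)\big).
\]
The second one is explicit. With $Q=I-\gamma\hA$,
\begin{equation}\label{explicit}
v_t-w^\star=Q^{t-1}(w_1-w^\star)-\gamma\sum_{i<t}Q^{t-1-i}\xi(z_i).
\end{equation}

\begin{theorem}\label{thm:hil}
Let Assumptions \ref{A1} and \ref{A2} hold, and put
\[
h=\eta\gamma\tau,\qquad R^2=\|w_1-w^\star\|^2+\gamma^2\tau(n\bar\sigma^2+\tau\sigma^2).
\]
If $h\log_2^2(2/\alpha)\le c$, then
\[
\E\|w_{n+1}-v_{n+1}\|^2+\gamma\sum_{t=1}^n\E\|\hA^{1/2}(w_t-v_t)\|^2\le ChR^2.
\]
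\end{theorem}

This answers question (i). By the next proposition, the same expression for $v_t-w^\star$ is at most $CR^2$. The remainder therefore gains a factor $h$, and the condition number enters only through a logarithm in the restriction on the step size.

We prepare the proof with two propositions, both under the hypotheses of the theorem. Replacing $V_z$ by $V_z/\eta$ and $\gamma$ by $\eta\gamma$, we assume $\eta=1$ for the rest of this section.

\begin{proposition}\label{prop:v}
We have
\[
\E\|v_{n+1}-w^\star\|^2+\gamma\sum_{t=1}^n\E\|\hA^{1/2}(v_t-w^\star)\|^2\le CR^2.
\]
\end{proposition}
\begin{proof}
Collect $v_{n+1}-w^\star$ and the $n$ vectors $(\gamma\hA)^{1/2}(v_t-w^\star)$ into one element of $W^{n+1}$. By \eqref{explicit} it equals $G_0(w_1-w^\star)-\gamma\sum_{i=1}^nG_i\xi(z_i)$ for deterministic operators $G_i$. Since $\gamma\hA\le I-Q^2$,
\[
G_i^*G_i=Q^{2(n-i)}+\gamma\hA\sum_{0\le j<n-i}Q^{2j}\le I.
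\]
The claim follows from Lemma~\ref{lem:var}(a).
\end{proof}

Call a sequence $(u_t)$ of bounded random vectors \emph{predictable} if $u_t$ is $\F_{t-1}$-measurable. For any sequence write $\Delta u_t=u_{t+1}-u_t$ and
\[
[u]^2=\sum_{t=1}^n\E\|u_t\|^2,\qquad M(u)=[\hA^{1/2}u],
\]
\[
L(u)^2=\sup_{k\ge0}\sum_{t=1}^n\E\ip{u_t}{(P^kA(z_t)+\hA)u_t}.
\]
Put $D=\tau\lceil\log_2(2/\alpha)\rceil$ and $H_t=\sum_{k\ge1}(P^kA(z_t)-\hA)$. As $0\le A(z)\le I$, we have $\|P^kA(z)-\hA\|\le d(k)$. Hence $H_t$ is self-adjoint with $\|H_t\|\le2\tau$.

\begin{proposition}\label{prop:L}
Every predictable sequence $u$ satisfies
\begin{align}
[(H_tu_t)_t]&\le5\tau L(u),\label{L1}\\
L(u)^2&\le5M(u)^2+2D^2[\Delta u]^2+2D\|u_1\|^2.\label{L2}
\end{align}
\end{proposition}
\begin{proof}
Fix $w\in W$ and apply Lemma~\ref{lem:ibr} to $g(z)=A(z)w$. Since $\|A(z)w\|^2\le\ip{w}{A(z)w}$, we get
\[
\|(P^kA(z)-\hA)w\|^2\le2d(k)\ip{w}{(P^kA(z)+\hA)w}.
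\]
Minkowski's inequality and \eqref{sums} give \eqref{L1}.

For $j\ge D$ we have $d(j)\le\alpha$, and so $P^jA(z)\le2\hA$. For $t>D$, conditioning on $\F_{t-D}$ yields
\begin{align*}
\E\ip{u_t}{P^kA(z_t)u_t}&=\E\ip{u_t}{A(z_{t+k})u_t}\\
&\le2\E\ip{u_{t-D}}{A(z_{t+k})u_{t-D}}+2\E\|u_t-u_{t-D}\|^2\\
&\le4\E\|\hA^{1/2}u_{t-D}\|^2+2D\sum_{i=t-D}^{t-1}\E\|\Delta u_i\|^2.
\end{align*}
For $t\le D$ the left side is at most $2\|u_1\|^2+2D\sum_{i<t}\E\|\Delta u_i\|^2$. Each increment occurs for at most $D$ values of $t$, so summation gives \eqref{L2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hil}}
\begin{proof}
The sequences $r_t=w_t-w^\star$ and $e_t=w_t-v_t$ are predictable, $e_1=0$, and
\[
\Delta r_t=-\gamma\big(A(z_t)r_t+\xi(z_t)\big),\qquad
\Delta e_t=-\gamma\big(\hA e_t+(A(z_t)-\hA)r_t\big).
\]
Put $F^2=\E\|e_{n+1}\|^2$ and $U=M(e)+R/\sqrt\gamma$. For small $c$, the hypothesis gives $\gamma\le h\le c$ and $\gamma D\le\sqrt h$.

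We first bound the increments. Proposition~\ref{prop:v} gives $M(r)\le CU$, and $D\|r_1\|^2\le\gamma DU^2\le U^2$. By \eqref{sums},
\[
\sum_{t=1}^n\E\|\xi(z_t)\|^2\le n\bar\sigma^2+2\tau\sigma^2\le2U^2/h.
\]
Therefore $[\Delta r]\le\gamma L(r)+2\gamma U/\sqrt h$. Inserting this in \eqref{L2} gives $L(r)\le CU+C\sqrt h\,L(r)$, and the last term is absorbed for small $c$. We obtain, in this order,
\begin{equation}\label{four}
\begin{gathered}
L(r)\le CU,\qquad[\Delta r]\le C\gamma U/\sqrt h,\qquad[\Delta e]\le C\gamma U,\\
L(e)\le C\big(M(e)+\sqrt h\,U\big).
\end{gathered}
\end{equation}

Next, summing $\|e_{t+1}\|^2-\|e_t\|^2=2\ip{e_t}{\Delta e_t}+\|\Delta e_t\|^2$ gives
\begin{equation}\label{energy}
F^2+2\gamma M(e)^2=[\Delta e]^2-2\gamma\Sigma,\qquad
\Sigma=\sum_{t=1}^n\E\ip{e_t}{(A(z_t)-\hA)r_t}.
\end{equation}
Let $J_t=\E\ip{e_t}{(A(z_t)-\hA+H_t)r_t}$. Then $J_1=0$, and conditioning on $\F_t$ shows that $J_{t+1}=\E\ip{e_{t+1}}{H_tr_{t+1}}$. Consequently
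\begin{align*}
\Sigma&=-J_{n+1}+\sum_{t=1}^n\big(J_{t+1}-\E\ip{e_t}{H_tr_t}\big)\\
&=-J_{n+1}+\sum_{t=1}^n\E\ip{\Delta e_t}{H_tr_{t+1}}+\sum_{t=1}^n\E\ip{H_te_t}{\Delta r_t}.
\end{align*}
Proposition~\ref{prop:v} gives $|J_{n+1}|\le2\tau F(F+CR)$. By \eqref{L1} and \eqref{four},
\[
[(H_tr_{t+1})_t]\le5\tau L(r)+2\tau[\Delta r]\le C\tau U,
\]
so the first sum is at most $ChU^2$ in absolute value. The second is at most
\[
5\tau L(e)[\Delta r]\le C\sqrt h\,M(e)U+ChU^2.
\]
Substituting in \eqref{energy} and using $C\sqrt h\,M(e)U\le\frac12M(e)^2+\frac12C^2hU^2$, we find
\[
F^2+\gamma M(e)^2\le4hF(F+CR)+C\gamma hU^2\le Ch\big(F^2+\gamma M(e)^2+R^2\big).
\]
For small $c$ the first two terms on the right are absorbed.
\end{proof}

\section{Application to the online regularized learning algorithm}\label{sec:app}
Let $X$ be a compact metric space, $\mu$ a probability measure of full support, and $K$ a Mercer kernel with $K(x,x)\le1$. Let $T$ be the integral operator $Tf=\int K_xf(x)\,d\mu(x)$, acting on $L^2_\mu$ or on $\HK$. The effective dimension is $\Ne(\lambda)=\operatorname{tr}T(T+\lambda)^{-1}$. With $\|\cdot\|_\rho$ the norm of $L^2_\mu$, we measure errors in
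\[
\|f\|_a=\|T^{-a}f\|_\rho,\qquad0\le a\le1/2,
\]
the inverse being taken on $(\ker T)^\perp$. Thus $\|\cdot\|_0=\|\cdot\|_\rho$ and $\|\cdot\|_{1/2}=\|\cdot\|_K$. We always assume $a<\beta\le1$, and we write
\[
N=n/\tau.
\]

\begin{definition}
The class $\mathcal C(\beta,\tau)$ consists of the Markov chains on measurable subsets of $X\times[-1,1]$ with $\tm\le\tau$ whose stationary distribution has input marginal $\mu$ and regression function $f_\rho=T^\beta g$ with $\|g\|_\rho\le1$. The initial distribution is arbitrary.
\end{definition}

Other bounds on $|y|$ and $\|g\|_\rho$ reduce to this case by rescaling the labels.

\begin{definition}
A \emph{tuning} consists of step sizes $\gamma_1\ge\dots\ge\gamma_n>0$, parameters $\lambda_t\in[0,1]$ with $\gamma_t(1+\lambda_t)\le1$, and convex weights on the iterates $f_1,\dots,f_{n+1}$ of \eqref{alg}. The weighted average is denoted by $\hat f$. All of these numbers are deterministic, and they may depend on $n,\tau,\beta,a,K$ and $\mu$.
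\end{definition}

Tunings include the step sizes $\gamma_t=(1+\lambda)^{-1}t^{-\theta}$ of \cite{RS}, regularization paths, the unregularized algorithm, the last iterate and tail averages. The next assumption is needed only to state exact rates and to prove lower bounds.

\begin{assumption}\label{AK}
$K(x,x)=1$ for all $x$. The space $L^2_\mu$ has an orthonormal basis $\phi_0=1,\phi_1,\phi_2,\dots$ with $|\phi_k|\le2$ and $T\phi_k=\mu_k\phi_k$, where $\mu_k\asymp(1+k)^{-1/s}$ for some $s\in(0,1)$.
\end{assumption}

Normalized translation invariant Sobolev kernels on a torus satisfy this assumption. It implies $\Ne(\lambda)=O(\lambda^{-s})$. Our main result answers question (ii).

\begin{theorem}\label{thm:main}
Let Assumption~\ref{AK} hold. There are constants $c_1,C_1,N_0>0$, depending only on $K,\mu,\beta,a$, such that the following holds for all $\tau\ge2$ and $N\ge N_0$.
\begin{enumerate}
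\item[(a)] With $\vartheta=2(\beta-a)/\max\{2\beta+s,\beta+1\}$,
\[
c_1N^{-\vartheta}\le\inf_{\mathrm{tunings}}\ \sup_{\mathcal C(\beta,\tau)}\E\|\hat f-f_\rho\|_a^2\le C_1N^{-\vartheta}.
\]
\item[(b)] There is one stationary chain in $\mathcal C(\beta,\tau)$, not depending on $n$, on which every tuning satisfies
\[
\E\|\hat f-f_\rho\|_a^2\ge c_1N^{-2(\beta-a)/(\beta+1)}(\log N)^{-4}.
\]
\end{enumerate}
\end{theorem}

For question (iii), fix a delay $\ell$, put $f_1=\dots=f_{\ell+1}=0$, and for $t>\ell$ let
\begin{equation}\label{delay}
f_{t+1}=f_t-\gamma\big((f_{t-\ell}(x_t)-y_t)K_{x_t}+\lambda f_{t-\ell}\big).
\end{equation}
For either algorithm we write $\bar f=\frac1n\sum_{t=1}^nf_t$.

\begin{theorem}\label{thm:delay}
Let $\lambda\in(0,1]$ satisfy $\lambda N\ge C\log_2(2/\lambda)$. Take $\gamma=1/(\lambda n)$ and $\ell=8\tau\lceil\log_2(2/\lambda)\rceil$. For every kernel with $K(x,x)\le1$ and every chain in $\mathcal C(\beta,\tau)$, algorithm \eqref{delay} satisfies
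\[
\E\|\bar f-f_\rho\|_a^2\le C\lambda^{-2a}\Big(\lambda^{2\beta}+\frac{1+\Ne(\lambda)}N\Big).
\]
For i.i.d.\ samples the same bound holds with $\tau=1$ and $\ell=0$.
\end{theorem}

\begin{remark}
Under Assumption~\ref{AK} and $2\beta+s>1$, the choice $\lambda=N^{-1/(2\beta+s)}$ gives the rate $N^{-2(\beta-a)/(2\beta+s)}$, with no logarithm. Hence for
\[
(1-s)/2<\beta<1-s
\]
algorithm \eqref{alg} has this rate for independent samples, loses a power of $N$ for Markov samples, and regains it with a delay.
\end{remark}

\begin{remark}
Some restriction on the step sizes is necessary in Theorem~\ref{thm:main}. Setting every second step size to zero on $\mathcal M(f,\psi,2)$ leaves i.i.d.\ samples. So in the range above, and on the chain of part (b) with $\tau=2$, discarding half of the data beats every tuning by a power of $n$.
\end{remark}

Theorem~\ref{thm:main} rests on two propositions, one for each direction. In the upper bounds we take $V_z(f)=\frac12((f(x)-y)^2+\lambda\|f\|_K^2)$. Then $\hA=T+\lambda$ and $w^\star=f_\lambda:=\hA^{-1}Tf_\rho$, and we may use $\kappa=\lambda$, $\eta=2$. Since the conditional variance of $y$ is at most $1$, every $f\in\HK$ and every bounded linear map $G$ on $\HK$ satisfy
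\begin{equation}\label{condvar}
\int(f(x)-y)^2\|GK_x\|^2d\rho\le\int\big(1+(f-f_\rho)^2(x)\big)\|GK_x\|^2d\mu.
\end{equation}

\begin{proposition}\label{prop:up}
Let $\lambda\in(0,1]$ satisfy $\lambda N\ge C\log_2^2(4/\lambda)$, and run \eqref{alg} with $\lambda_t=\lambda$ and $\gamma_t=\gamma=1/(\lambda n)$. For every kernel with $K(x,x)\le1$ and every chain in $\mathcal C(\beta,\tau)$,
\[
\E\|\bar f-f_\rho\|_a^2\le C\lambda^{-2a}\Big(\lambda^{2\beta}+\frac{\Ne(\lambda)}N+\frac1{(\lambda N)^2}\Big).
\]
For $a=1/2$ the same bound holds for the last iterate $f_{n+1}$.
\end{proposition}
\begin{proof}
Put $\epsilon=\gamma\tau=1/(\lambda N)\le1$. The noise $\xi$ is the centered version of $(f_\lambda(x)-y)K_x$. Comparing the regularized risks of $f_\lambda$ and $0$ gives $\bar\sigma\le1$. Lemma~\ref{lem:tik} and \eqref{condvar} give
\begin{equation}\label{xi}
\sigma^2\le16/\lambda,\qquad\rho\big(\|\hA^{-1/2}\xi\|_K^2\big)\le\Ne(\lambda)+\lambda^{2\beta-1}.
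\end{equation}
They also give $\lambda\|f_\lambda\|_K^2\le\lambda^\beta$, so that $\lambda R^2\le\lambda^\beta+17\epsilon$. Let $\bar v=\frac1n\sum_{t\le n}v_t$. By Theorem~\ref{thm:hil}, convexity and $\gamma n=1/\lambda$,
\begin{equation}\label{rem}
\lambda\E\|f_{n+1}-v_{n+1}\|_K^2+\E\|\hA^{1/2}(\bar f-\bar v)\|_K^2\le C\epsilon\lambda R^2\le C(\lambda^{2\beta}+\epsilon^2).
\end{equation}
By \eqref{explicit},
\[
f_\rho-\bar v=\lambda\hA^{-1}f_\rho+\lambda\hA^{-1}(I-Q^n)f_\lambda+S,\qquad
S=\frac1n\sum_{i=1}^n\hA^{-1}(I-Q^{n-i})\xi(z_i).
\]
Each of the first two terms has $\|\cdot\|_a$-norm at most $\lambda^{\beta-a}$, by Lemma~\ref{lem:tik}. Lemma~\ref{lem:var}(a) and \eqref{xi} give
\[
\E\|\hA^{1/2}S\|_K^2\le C\frac{\Ne(\lambda)+\lambda^{2\beta-1}}N+\frac{C\tau^2\sigma^2}{\lambda n^2}
\le C\Big(\frac{\Ne(\lambda)}N+\lambda^{2\beta}+\epsilon^2\Big).
\]
Together with \eqref{rem} and $\|f\|_a\le\lambda^{-a}\|\hA^{1/2}f\|_K$, this proves the first claim.

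For the last iterate we use $Q^n\le\lambda\hA^{-1}$ and $\gamma\sum_{j\ge0}Q^{2j}\le\hA^{-1}$ in \eqref{explicit}. The same lemmas give
\[
\E\|v_{n+1}-f_\rho\|_K^2\le C\big(\lambda^{2\beta-1}+\epsilon\Ne(\lambda)+\epsilon^2/\lambda\big),
\]
and \eqref{rem} finishes the proof.
\end{proof}

The lower bound comes from an exact computation of the mean iterate. In the simplest case, $\tau=2$ and $\lambda_t=0$, Eq.~\eqref{meanrec} below reads
\[
\E f_{t+1}=\E f_t-\gamma_tT\big(\E f_t-f_\rho+\tfrac12\mu_0\gamma_{t-1}\psi\big),\qquad t\ge2.
\]
The algorithm thus aims at a target displaced by a multiple of the step size. It makes progress on a coefficient of size $b$ only while the step size is $O(b)$, and $n$ such steps cannot resolve an eigenvalue much below $1/(nb)$.

\begin{proposition}\label{prop:low}
Let Assumption~\ref{AK} hold, and run \eqref{alg} on $\mathcal M(f,\psi,\tau)$. Fix $k$, and put $b=\ip f{\phi_k}_\rho$ and $\nu=\frac12\mu_0\ip\psi{\phi_k}_\rho$. If $0<4b\le\nu$, then every tuning satisfies
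\[
\E\ip{\hat f}{\phi_k}_\rho\le b\,\mu_k\,(3+16Nb/\nu).
\]
\end{proposition}
\begin{proof}
Suppose that one sample $(x,y)$ is used at all times $t$ in an interval. With sums and products taken over that interval, put
\[
\pi=\prod_t(1-\gamma_t\lambda_t),\qquad q=\prod_t\big(1-\gamma_t(1+\lambda_t)\big),\qquad\Gamma=\pi-q,
\]
\[
\omega=\sum_t\gamma_t\prod_{i>t}\big(1-\gamma_i(1+\lambda_i)\big),\qquad S=\sum_t\gamma_t.
\]
These steps multiply the component of an iterate $g$ orthogonal to $K_x$ by $\pi$. As $K(x,x)=1$, they replace $g(x)$ by $qg(x)+\omega y$. Their combined effect is therefore
\begin{equation}\label{block}
g\longmapsto\pi g+\big(\omega y-\Gamma g(x)\big)K_x.
\end{equation}
Telescoping the products and using $0\le\lambda_t\le1$ and $q\le e^{-S}$, we get
\begin{equation}\label{blockineq}
0\le\Gamma\le\min\{\pi,S\},\qquad
\tfrac14\min\{1,S\}\le\tfrac12(1-q)\le\omega\le1-q.
\end{equation}

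Condition on the jump times, and write $\E'$ for the conditional expectation. The times $t\le n$ at which the $j$th sample $(X_j,Y_j)$ is used form the $j$th block. Let $S_j$ and $\omega_j$ be its parameters, with $\omega_0=0$. Let $g_j$ be the iterate at the start of this block, and put $m_j=\E'\ip{g_j}{\phi_k}_\rho$. Then $g_1=0$, and for $j\ge2$, \eqref{block} shows that
\[
g_j=\tilde g_j+\tfrac12\omega_{j-1}\varepsilon_{j-1}K_{X_{j-1}},
\]
where $(\tilde g_j,X_{j-1})$ is a function of the pairs $(\varepsilon_{i-1},X_i)$ with $i<j$. It is thus independent of $(\varepsilon_{j-1},X_j)$, and in particular $\E'g_j=\E'\tilde g_j$. Using $T1=\mu_0$ and \eqref{feedback}, we obtain for all $j\ge1$
\[
\E'[g_j(X_j)\phi_k(X_j)]=m_j+\nu\omega_{j-1},\qquad\E'[Y_j\phi_k(X_j)]=b.
\]
Consider any iterate produced in block $j$. Let $\pi,\Gamma,\omega$ refer to the part of the block processed so far. Since $\ip{K_x}{\phi_k}_\rho=\mu_k\phi_k(x)$, the conditional mean $m$ of its $k$th coefficient is
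\begin{equation}\label{meanrec}
m=(\pi-\mu_k\Gamma)m_j+\mu_k\omega b-\mu_k\Gamma\nu\omega_{j-1}.
\end{equation}
By \eqref{blockineq}, $\omega\le\Gamma+1-\pi$. As $b>0$, it follows that
\[
m-\mu_kb\le(\pi-\mu_k\Gamma)(m_j-\mu_kb)+\mu_k\Gamma(b-\nu\omega_{j-1}).
\]
Here $0\le\pi-\mu_k\Gamma\le1$, because $\mu_k\le1$. Put $\delta=4b/\nu\le1$. By \eqref{blockineq}, the last term is at most $\mu_kb\min\{1,S_j\}$, and it is non-positive if $S_{j-1}\ge\delta$. Induction over the blocks shows that every iterate satisfies
\[
m\le\mu_kb\Big(3+\sum_{j\ge3}S_j\mathbf 1\{S_{j-1}<\delta\}\Big).
\]

It remains to average over the jump times. Suppose that a block $j\ge3$ starts at time $t$ and that $S_{j-1}<\delta$. Since the step sizes are non-increasing, block $j-1$ has length less than $\delta/\gamma_t$. So there is a jump at time $t$, and another at some time $t-i$ with $1\le i<\delta/\gamma_t$. This has probability at most $p^2\delta/\gamma_t$. Given the jumps up to time $t$, the block starting at $t$ has expected length at most $1/p$, so its expected sum of step sizes is at most $\gamma_t/p$. Summing over $t$, the sum above has expectation at most $np\delta\le16Nb/\nu$. This proves the bound for every iterate, and hence for $\hat f$.
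\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
In this proof constants may depend on $K,\mu,\beta,a$, and $N$ is large.

For the upper bound take $\lambda=N^{-1/\max\{2\beta+s,\beta+1\}}$. Then $\lambda^{-s}/N\le\lambda^{2\beta}$ and $\lambda N\ge\lambda^{-\beta}$. So Proposition~\ref{prop:up} applies, its parameters form a tuning, and it gives the bound $C\lambda^{2(\beta-a)}=CN^{-\vartheta}$.

For the lower bound we treat the two exponents separately. All chains below belong to $\mathcal C(\beta,\tau)$. Let $k=2^i$ be the smallest power of two with $\mu_k^{\beta+1}\le\mu_0/(64N)$. Then $\mu_k\asymp N^{-1/(\beta+1)}$ and $1\le i\le C\log N$. Take
\[
f=\tfrac14\mu_k^\beta\phi_k,\qquad\psi=\tfrac12\phi_k.
\]
Then $b/\nu=\mu_k^\beta/\mu_0\le1/4$, and Proposition~\ref{prop:low} gives $\E\ip{\hat f}{\phi_k}_\rho\le b(3\mu_k+\frac14)\le b/2$. By Jensen's inequality,
\begin{equation}\label{jensen}
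\E\|\hat f-f\|_a^2\ge\tfrac14\mu_k^{-2a}b^2,
\end{equation}
which is of order $N^{-2(\beta-a)/(\beta+1)}$. For part (b) take instead
\[
f=\frac18\sum_{j\ge1}j^{-2}\mu_{2^j}^\beta\phi_{2^j},\qquad\psi=\frac14\sum_{j\ge1}j^{-2}\phi_{2^j}.
\]
These functions do not depend on $n$, and $|f|\le1/2$, $|\psi|\le1$. The ratio $b/\nu$ is unchanged, so \eqref{jensen} holds with $b=i^{-2}\mu_k^\beta/8$. This proves (b).

For the other exponent take $\psi=0$. The number $J$ of blocks satisfies $\E J\le1+np\le5N$. The algorithm is linear in the labels, so
\[
\ip{\hat f}{\phi_k}_\rho=\sum_{j\le J}c_{jk}Y_j,
\]
where the $c_{jk}$ depend only on the inputs and the jump times. These are now independent of the signs, and their law does not depend on $f$. Let $k_0=\lceil N^{s/(2\beta+s)}\rceil$, so that $\mu_k\asymp N^{-1/(2\beta+s)}$ for $k_0\le k<2k_0$.

If $\E\sum_jc_{jk}\phi_k(X_j)\le1/2$ for one such $k$, then \eqref{jensen} holds for $f=b\phi_k$ with $b=\frac14\mu_k^\beta$. Otherwise, since $\E\sum_{j\le J}\phi_k(X_j)^2=\E J$, the Cauchy--Schwarz inequality gives $\E\sum_jc_{jk}^2\ge1/(20N)$ for all such $k$. Then $f=0$ gives
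\[
\E\|\hat f-f\|_a^2\ge\frac1{80N}\sum_{k_0\le k<2k_0}\mu_k^{-2a}.
\]
In both cases the error is at least $cN^{-2(\beta-a)/(2\beta+s)}$. The larger of the two lower bounds has order $N^{-\vartheta}$, which proves (a).
\end{proof}

The last argument applies to every estimator that is linear in the labels. In particular, the rate obtained from Theorem~\ref{thm:delay} is sharp in both $n$ and $\tau$.

\subsection{Proof of Theorem \ref{thm:delay}}
\begin{proof}
By the hypothesis we may assume that $\gamma(\ell+1)\le1/8$ and that $\epsilon=\gamma\tau=1/(\lambda N)$ is below any fixed universal constant.

We first show that $\|f_t\|_K^2\le1/\lambda$ for $t\le n+1$. Put $g_t=\nabla V_{z_t}(f_{t-\ell})$ for $t>\ell$, and $g_t=0$ otherwise. Each $V_z$ is convex, nonnegative and $2$-smooth, so
\[
\ip{\nabla V_z(f)}f_K\ge V_z(f)-V_z(0)\ge\tfrac14\|\nabla V_z(f)\|_K^2-\tfrac12.
\]
For $t>\ell$ we have $f_t=f_{t-\ell}-\gamma\sum_{i=t-\ell}^{t-1}g_i$, and hence
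\[
\|f_{t+1}\|_K^2-\|f_t\|_K^2\le\gamma-\frac\gamma2\|g_t\|_K^2+\gamma^2(\ell+1)\|g_t\|_K^2+\gamma^2\sum_{i=t-\ell}^{t-1}\|g_i\|_K^2.
\]
Summing and using $\gamma(2\ell+1)\le1/2$ gives $\|f_t\|_K^2\le\gamma n=1/\lambda$.

Put $\Phi_i(z)=(f_{i-\ell}(x)-y)K_x$ and $\zeta_i=\Phi_i(z_i)-\rho(\Phi_i)$, so that $\sup_z\|\Phi_i(z)\|_K^2\le4/\lambda$. The recursion \eqref{delay} becomes $f_{t+1}=f_t-\gamma\hA(f_{t-\ell}-f_\lambda)-\gamma\zeta_t$. With the polynomials of Lemma~\ref{lem:poly} and $\Pi_j=\Pi_j(\hA)$, its solution is
\begin{equation}\label{sol}
f_\rho-f_t=\lambda\hA^{-1}f_\rho+\Pi_{t-1}f_\lambda+\chi_t,\qquad
\chi_t=\gamma\sum_{\ell<i<t}\Pi_{t-1-i}\zeta_i.
\end{equation}
The same lemma gives
\begin{equation}\label{pisum}
0\le\Pi_j\le I,\qquad\gamma\sum_{j\ge0}\Pi_j^2\le\gamma\sum_{j\ge0}\Pi_j\le\hA^{-1}.
\end{equation}

We next control the bounded function $\Psi(x)=\frac1n\sum_{t\le n}\E(f_t-f_\rho)^2(x)$. Let
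\[
\Psi_0=\frac1n\sum_{t\le n}\big(\lambda\hA^{-1}f_\rho+\Pi_{t-1}f_\lambda\big)^2.
\]
By \eqref{pisum} and Lemma~\ref{lem:tik},
\[
\int\Psi_0\,d\mu\le2\lambda^{2\beta}+2\lambda\|f_\lambda\|_K^2\le4(\lambda^{2\beta}+\lambda).
\]
Let $\mathcal K$ be the integral operator whose kernel with respect to $\mu$ is $\gamma\sum_{j\ge0}\ip{\Pi_jK_x}{K_{x'}}_K^2$. This kernel is symmetric and nonnegative, and its integral in $x'$ is $\gamma\sum_j\ip{T\Pi_j^2K_x}{K_x}_K\le1$. Hence $\mathcal K$ is a positive contraction on both $L^1_\mu$ and $L^\infty_\mu$.

Apply Lemma~\ref{lem:var}(b) to $\chi_t(x)$, using \eqref{condvar} and $d(\ell/2)\le\lambda^4$. Averaging over $t$ gives
\[
\frac1n\sum_{t\le n}\E\chi_t(x)^2\le C\epsilon\,\mathcal K(1+\Psi)(x)+C\lambda.
\]
For small $\epsilon$, \eqref{sol} therefore implies $\Psi\le2\Psi_0+C+\frac12\mathcal K\Psi$. Iterating this inequality, we obtain
\begin{equation}\label{psi}
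\Psi\le C+\Psi_1,\qquad\Psi_1=2\sum_{j\ge0}2^{-j}\mathcal K^j\Psi_0,\qquad\int\Psi_1\,d\mu\le16(\lambda^{2\beta}+\lambda).
\end{equation}

Finally, average \eqref{sol} over $t$. By \eqref{pisum}, $\frac1n\sum_t\Pi_{t-1}\le\lambda\hA^{-1}$, so the deterministic part has $\|\cdot\|_a$-norm at most $2\lambda^{\beta-a}$. The average $\bar\chi$ of the $\chi_t$ satisfies $\hA^{1/2}\bar\chi=\frac1n\sum_iG_i\zeta_i$, where each $G_i$ is a function of $\hA$ with $0\le G_i\le\hA^{-1/2}$. By Lemma~\ref{lem:var}(b), \eqref{condvar}, \eqref{psi} and Lemma~\ref{lem:tik},
\begin{align*}
\E\|\hA^{1/2}\bar\chi\|_K^2&\le\frac CN\int(1+\Psi(x))\|\hA^{-1/2}K_x\|_K^2\,d\mu+C\lambda^2\\
&\le\frac{C\Ne(\lambda)}N+C\epsilon(\lambda^{2\beta}+\lambda)+C\lambda^2.
\end{align*}
Since $\epsilon\lambda=1/N$ and $\|\bar\chi\|_a\le\lambda^{-a}\|\hA^{1/2}\bar\chi\|_K$, the bound follows.

For i.i.d.\ samples and $\ell=0$, the $\zeta_i$ are martingale differences. The conclusion of Lemma~\ref{lem:var}(b) then holds without its last term, and the proof is unchanged.
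\end{proof}

\section{Conclusion}
Rapid mixing does not guarantee that online regularized learning behaves as it does for independent samples. The mixing time reduces the sample size to $n/\tm$. In addition, dependence between a label and later inputs displaces the target by an amount proportional to the step size. In the worst case, no non-increasing schedule avoids this second effect when $\beta+s<1$, and the best exponent in $L^2_\mu$ is then $2\beta/(\beta+1)$. For $2\beta+s>1$, a delay of logarithmically many mixing times leaves only the first effect.

\appendix
\section{Some auxiliary inequalities}\label{app}
In the first two lemmas, functions on $Z$ are bounded and take values in a Hilbert space, and $\|\cdot\|_2$ is the norm of $L^2(\rho)$. The first lemma is a form of Ibragimov's covariance inequality \cite{Ib}.

\begin{lemma}\label{lem:ibr}
For $k\ge0$ we have $\|P^kg-\rho(g)\|_\infty\le2d(k)\|g\|_\infty$ and
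\[
\|P^kg(z)-\rho(g)\|^2\le2d(k)\big(P^k\|g\|^2(z)+\rho(\|g\|^2)\big).
\]
In particular, $\|P^kg-\rho(g)\|_2\le2\sqrt{d(k)}\,\|g\|_2$.
\end{lemma}
\begin{proof}
The measure $|P^k(z,\cdot)-\rho|$ has mass at most $2d(k)$ and is dominated by $P^k(z,\cdot)+\rho$. This gives the first bound and, by Cauchy--Schwarz, the second. Integration gives the third.
\end{proof}

\begin{lemma}\label{lem:var}
Let $S=\sum_i(g_i(z_i)-\rho(g_i))$ and $b^2=\max_i\E\|g_i\|_\infty^2$.
\begin{enumerate}
\item[(a)] If the sum is over $1\le i\le n$ and the $g_i$ are deterministic, then
\[
\E\|S\|^2\le C\tau\sum_i\|g_i\|_2^2+C\tau^2b^2.
\]
\item[(b)] If $m\ge1$, the sum is over $2m<i\le n$, and each $g_i$ is an $\F_{i-2m}$-measurable random function, then
\[
\E\|S\|^2\le C\tau\sum_i\E\|g_i\|_2^2+Cn^2d(m)b^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\rho(g_i)=0$. For $i\le j$ put $\Theta=\ip{g_i}{P^{j-i}g_j}$ and $\Lambda_{ij}=\E\ip{g_i(z_i)}{g_j(z_j)}$. Lemma~\ref{lem:ibr} gives
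\[
|\rho(\Theta)|\le\sqrt{d(j-i)}\,\big(\|g_i\|_2^2+\|g_j\|_2^2\big).
\]
In case (a), $\Lambda_{ij}=\E\Theta(z_i)$ differs from $\rho(\Theta)$ by at most $4d(i-1)d(j-i)b^2$. In case (b), if $j-i\ge m$, conditioning on $\F_{j-m}$ gives $|\Lambda_{ij}|\le2d(m)b^2$. If $j-i<m$, both functions are $\F_{i-m}$-measurable, so $\Lambda_{ij}=\E P^m\Theta(z_{i-m})$ differs from $\E\rho(\Theta)$ by at most $2d(m)b^2$. In both cases, sum over $i,j$ and use \eqref{sums}.
\end{proof}

\begin{lemma}\label{lem:tik}
In the setting of Section~\ref{sec:app}, let $0<\lambda\le1$ and $f\in\HK$. Then $f_\rho-f_\lambda=\lambda\hA^{-1}f_\rho$, and
\[
\|f\|_a\le\lambda^{-a}\|\hA^{1/2}f\|_K,\qquad
\|\lambda\hA^{-1}f_\rho\|_a\le\lambda^{\beta-a},\qquad
\lambda\|f_\lambda\|_K^2\le\lambda^{\min\{2\beta,1\}}.
\]
Moreover, $\|\hA^{-1/2}K_x\|_K^2\le1/\lambda$ and $\int\|\hA^{-1/2}K_x\|_K^2\,d\mu=\Ne(\lambda)$.
\end{lemma}
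\begin{proof}
The displayed bounds follow from the spectral theorem, $\|T\|\le1$, and the inequality $u^r\lambda^{1-r}\le u+\lambda$ for $u\ge0$ and $0\le r\le1$. The last two claims follow from $\hA\ge\lambda$ and $T=\int K_x\otimes K_x\,d\mu$.
\end{proof}

\begin{lemma}[cf.\ \cite{ASS}]\label{lem:poly}
Let $\Pi_j=0$ for $j<0$, $\Pi_0=1$, and $\Pi_{j+1}(u)=\Pi_j(u)-\gamma u\Pi_{j-\ell}(u)$ for $j\ge0$. If $0<\gamma u(\ell+1)\le1/4$, then $0\le\Pi_j(u)\le1$ and $\gamma u\sum_j\Pi_j(u)\le1$.
\end{lemma}
\begin{proof}
We show by induction that $\Pi_{j+1}\ge(1-2\gamma u)\Pi_j>0$ for $j\ge0$. The earlier cases give $\Pi_{j-\ell}\le(1-2\gamma u)^{-\ell}\Pi_j\le2\Pi_j$, and the recursion then gives case $j$. So the sequence is positive and non-increasing for $j\ge0$. Summing the recursion gives the last claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ad} A. Adibi et al., \emph{Stochastic approximation with delayed updates: finite-time rates under Markovian sampling}, arXiv:2402.11800.
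\bibitem{AMP} R. Aguech, E. Moulines and P. Priouret, \emph{On a perturbation approach for the analysis of stochastic tracking algorithms}, SIAM J. Control Optim. 39 (2000).
\bibitem{ASS} Y. Arjevani, O. Shamir and N. Srebro, \emph{A tight convergence analysis for stochastic gradient descent with delayed updates}, arXiv:1806.10188.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.
\bibitem{Br} G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu, \emph{Least squares regression with Markovian data: fundamental limits and algorithms}, arXiv:2006.08916.
\bibitem{CDV} A. Caponnetto and E. De Vito, \emph{Optimal rates for the regularized least-squares algorithm}, Found. Comput. Math. 7 (2007).
\bibitem{DB} A. Dieuleveut and F. Bach, \emph{Nonparametric stochastic approximation with large step-sizes}, Ann. Statist. 44 (2016).
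\bibitem{Du} J. Duchi, A. Agarwal, M. Johansson and M. Jordan, \emph{Ergodic mirror descent}, SIAM J. Optim. 22 (2012).
\bibitem{DMNS} A. Durmus, E. Moulines, A. Naumov and S. Samsonov, \emph{Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation}, arXiv:2207.04475.
\bibitem{Ev} M. Even, \emph{Stochastic gradient descent under Markovian sampling schemes}, arXiv:2302.14428.
\bibitem{FS} S. Fischer and I. Steinwart, \emph{Sobolev norm learning rates for regularized least-squares algorithms}, J. Mach. Learn. Res. 21 (2020).
\bibitem{HCX} D. Huo, Y. Chen and Q. Xie, \emph{Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes}, arXiv:2210.00953.
\bibitem{Ib} I. A. Ibragimov, \emph{Some limit theorems for stationary processes}, Theory Probab. Appl. 7 (1962).
\bibitem{Ka} O. Kachaiev, L. Brogat-Motte, S. Villa and L. Rosasco, \emph{Markov chain convergence in kernel-induced geometry}, arXiv:2610.13916.
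\bibitem{LP} D. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed., AMS, 2017.
\bibitem{Mou} W. Mou, A. Pananjady, M. Wainwright and P. Bartlett, \emph{Optimal and instance-dependent guarantees for Markovian linear stochastic approximation}, arXiv:2112.12770.
\bibitem{RS} P. Roy and S. Saminger-Platz, \emph{Markov chain gradient descent in Hilbert spaces}, arXiv:2410.08361.
\bibitem{RS2} P. Roy and S. Saminger-Platz, \emph{Online regularized learning algorithms in RKHS with $\beta$- and $\phi$-mixing sequences}, arXiv:2507.05929.
\bibitem{SCA} D. Sarkar, A. Chakrabartty and V. Aggarwal, \emph{High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence}, arXiv:2606.26316.
\bibitem{SY} S. Smale and Y. Yao, \emph{Online learning algorithms}, Found. Comput. Math. 6 (2006).
\bibitem{SZ} S. Smale and D.-X. Zhou, \emph{Online learning with Markov sampling}, Anal. Appl. 7 (2009).
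\end{thebibliography}
\end{document}
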